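# Harmonic Softmax: Breaking the Softmax Bottleneck at Width $\sqrt{2M}$, with One Spare Output and No Bad Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

An output layer turns a hidden vector of width $d$ into probabilities for $M$ tokens. Softmax can approximate every distribution only if $d\ge M-1$, and several nonlinear layers have been proposed to remove this bottleneck. We determine how far any smooth layer can remove it without creating traps for training. We assume that the hidden vector is optimized freely in exact arithmetic, and we allow one spare output that never occurs in the data (equivalently, a fixed penalty on the hidden vector). For $d\ge3$, we prove that the error at all second-order stationary points, for all targets, can be made arbitrarily small **if and only if $M\le d(d+3)/2$**. For larger $M$, the optimal worst-case error is $\log(M/d^2)+O(1)$. On the layer that we construct, gradient descent converges to such a point from almost every initialization. If all first-order stationary points must be good, the worst-case error of every layer is at least $\log(M/(d+1))$, as for softmax. The construction has exponential size and is an existence result.

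## 1 Introduction

Neural language models predict a distribution over $M$ tokens from a hidden vector whose width $d$ is much smaller than $M$. Yang et al. [13] observed that softmax then restricts the rank of the matrix of log-probabilities. Kanai et al. [6] attributed this softmax bottleneck to the linearity of $\log\circ\exp$. They sought a fixed, trainable replacement with more representational power, and proposed sigsoftmax.

These works leave open how much a replacement can gain. Rank does not answer the question, since a layer of high rank may still be far from most distributions. The range of the layer does not answer it either. A long curve passes near every distribution with $d=1$, but training gets stuck along it. The meaningful question is how narrow a layer can be if the points where training stops must fit the target. Godey and Artzi [5] recently argued that nonlinear layers do not remove the optimization bottleneck, because their Jacobian still has rank at most $d$.

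In this paper, we answer the question for all smooth layers. As in [6], the hidden vector ranges over all of $\mathbb R^d$. We also allow the layer one spare output, such as a padding symbol. Write
$$D=\frac{d(d+3)}2 .$$
We obtain three results.

1. At first order, every layer has the bottleneck. For some target, it has a stationary point with error at least $\log(M/(d+1))$.
2. At second order, the limit is $D$ tokens, and for $d\ge3$ it is attained exactly. We construct a layer of width $d$, *harmonic softmax*, that simulates a softmax of width $D-1$. On every target, each of its second-order stationary points is nearly as good as the best bounded input of the wide softmax.
3. The gain has a cost. A layer with a full-rank Jacobian that has bounded error at width $O(\sqrt M)$ must have $e^{\Omega(M)}$ stationary points for some targets.

The second result is the main one. It lowers the necessary width from $M-1$ to about $\sqrt{2M}$. The Jacobian discards most of the error signal, but the Hessian can retain all of it, and this is enough to make every bad stationary point a strict saddle. We do not claim that the layer is efficient to evaluate or that training is fast.

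## 2 Preliminaries

### 2.1 Output layers

An *output layer* of width $d$ is a smooth map $q:\mathbb R^d\to(0,1)^M$ with $\sum_iq_i(h)\le1$, where $M\ge2$. The missing mass is the probability of the spare output. A *target* $p$ is a probability distribution on the $M$ tokens, with entropy $H(p)$. The loss and the error are
$$L_p(h)=-\sum_ip_i\log q_i(h),\qquad \mathrm{KL}(p\|q(h))=L_p(h)-H(p)\ge0 .$$

Normalized layers are included. Multiplying a normalized layer by $e^{-R(h)}$, with $R\ge0$, adds $R(h)$ to every loss. Hence a spare output is the same as a target-independent penalty on the hidden vector. The activation regularization of [10], which was used in [6], is one such penalty.

A point is *stationary* if the gradient vanishes there. It is a *second-order stationary point* (SOSP) if the Hessian is also positive semidefinite. Every local minimum is an SOSP. The other stationary points are *strict saddles*.

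Let $u$ be the uniform target. We consider only layers for which $L_u$ has an SOSP, as it does whenever it attains its minimum. Define
$$\begin{aligned}
E_1(q)&=\sup\{\mathrm{KL}(p\|q(h)) : p\text{ a target},\ h\text{ stationary for }L_p\},\\
E_2(q)&=\sup\{\mathrm{KL}(p\|q(h)) : p\text{ a target},\ h\text{ an SOSP of }L_p\}.
\end{aligned}$$
For a language with finitely many contexts and a free hidden vector for each, the total loss is a positive combination of terms $L_{p_t}(h_t)$. Its SOSPs are exactly the tuples of SOSPs, so it suffices to study one context.

### 2.2 Softmax bottleneck

A softmax layer is $q(h)=f_s(Wh+b)$, where $[f_s(z)]_i=e^{z_i}/\sum_me^{z_m}$. Its log-outputs lie in an affine space of dimension at most $d+1$ [6, 13]. Rauh quantified the resulting error in the language of exponential families.

**Theorem 1 (Rauh [12]).** *For every softmax layer of width $d$, some target has error at least $\log(M/(d+1))$ at every $h$. Some softmax layer of width $d$ has $\inf_h\mathrm{KL}(p\|q(h))\le\log\lceil M/(d+1)\rceil$ for every $p$.*

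The upper bound comes from splitting the tokens into $d+1$ classes and predicting only the class. The softmax loss is convex in $h$, so this layer also has $E_1\le\log\lceil M/(d+1)\rceil$.

### 2.3 Sigsoftmax

Kanai et al. [6] consider layers of the form
$$q_i(h)=\frac{g(z_i)}{\sum_mg(z_m)},\qquad z=Wh+b, \tag{1}$$
with $g$ increasing. Sigsoftmax is the case $g(z)=e^z\sigma(z)$, where $\sigma$ is the sigmoid. Its log-outputs can span more dimensions than those of softmax.

### 2.4 Related work

Mixtures of softmaxes [13] and learned monotone activations [4] also raise the rank. Basri and Jacobs [2] show that a narrow softmax can represent the probabilities of the most likely tokens. These results concern the range of a layer. Godey and Artzi [5] study its gradient and ask for layers that are better suited to optimization.

Levin et al. [9] characterize parametrizations that send SOSPs to stationary points. Their parametrizations are surjective, so they use at least as many variables as the dimension of the search space. Ours uses about $\sqrt{2n}$ variables for $\mathbb R^n$, at the cost of an arbitrarily small error. A square-root threshold also occurs in the Burer–Monteiro method [3], where it bounds the rank of a matrix factor.

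Two ideas in our lower bound are known. The number $d(d+3)/2$ counts first and second derivatives, and it appears for this reason in Kuiper's bound for tight immersions [7]. Zhang et al. [14] construct spurious minima by using the linearity of optimality conditions in the data. Our main contribution is the matching construction.

## 3 Proposed method

### 3.1 Reanalysis of the bottleneck through stationary points

The derivatives of $L_p$ at a point are linear in $p$. If there are fewer derivatives than tokens, they cannot distinguish a dense target from a sparse one.

**Theorem 2.** *Every output layer of width $d$ satisfies*
$$E_1(q)\ge\log\frac M{d+1},\qquad E_2(q)\ge\log\frac M{D+1}.$$
*If $M>D$, then also $E_2(q)\ge\frac12(1-D/M)^2>0$.*

*Proof.* Let $h$ be an SOSP of $L_u$. Consider the polytope of targets $p$ with
$$\nabla L_p(h)=0,\qquad\nabla^2L_p(h)=\nabla^2L_u(h).$$
It contains $u$. It is cut from the nonnegative orthant by $D+1$ linear equations, including normalization, so its vertices have at most $D+1$ nonzero entries. The linear function $p\mapsto L_p(h)$ is maximized at a vertex $p$. There $L_p(h)\ge L_u(h)\ge\log M$ and $H(p)\le\log(D+1)$, which proves the second bound. Omitting the Hessian equations proves the first.

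For the last bound, we find a target with at most $D$ nonzero entries for which $h$ is an SOSP. Suppose that the vertex $p$ has $D+1$ nonzero entries. The corresponding columns of the linear system are then a basis of $\mathbb R^{D+1}$. Hence some $v$ supported on these entries has
$$\sum_iv_i=0,\qquad\nabla L_v(h)=0,\qquad\nabla^2L_v(h)=I,$$
where $L_v$ is defined by linearity. Move from $p$ in the direction $v$ until an entry vanishes. The point $h$ remains an SOSP.

The resulting target is at total variation distance at least $1-D/M$ from $u$. One of these two targets is therefore at distance at least $(1-D/M)/2$ from the normalization of $q(h)$. Normalization only lowers the error, so Pinsker's inequality completes the proof. ∎

If $L_u$ has a minimum with positive definite Hessian, the bad points in the bounds on $E_2$ have positive definite Hessians too. They are then strict local minima, and gradient descent with a small step converges to them from an open set.

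### 3.2 Alternative functions and desirable properties

Theorem 2 leaves room for a quadratic gain. Layers of the form (1) cannot realize it, even at their global minimum.

**Theorem 3.** *For every sigsoftmax layer without bias, some target has error at least $\log(M/(d+1))$ at every $h$. For every layer (1) with $g$ positive and nondecreasing, some target has error at least $\log(M/(16m))$ at every $h$, where $m=\lfloor2d\log_2M\rfloor+1$.*

*Proof.* For sigsoftmax, $(\log g)'=2-\sigma\ge1$ and $(\log g)''\in[-\frac14,0]$. Thus $g$ is both log-concave and convex. By Carathéodory's theorem, some target $p$ with at most $d+1$ nonzero entries has $W^\top p=W^\top u$. For any $h$, the logits have the same mean $\bar z$ under $p$ and $u$. Jensen's inequality, applied twice, gives
$$L_p(h)\ge\log\bigl(Mg(\bar z)\bigr)-\log g(\bar z)=\log M .$$

The second claim is a standard counting argument. Rank the tokens by their logits, breaking ties by index. The token of rank $r$ has probability at most $1/r$. The hyperplanes $z_i=z_j$ divide $\mathbb R^d$ into at most $M^{2d}$ faces, so there are at most $M^{2d}$ rankings.

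Draw $m$ tokens independently and uniformly. For a fixed ranking, their ranks satisfy $\mathbb E\sqrt{M/r_j}\le2$. Hence $\prod_j\sqrt{M/r_j}\ge4^m$ has probability at most $2^{-m}<M^{-2d}$. Some sample avoids this event for every ranking. Its empirical distribution has loss at least $\log(M/16)$ everywhere and entropy at most $\log m$. ∎

A bias can be treated as one more hidden coordinate in the first claim.

We therefore leave the class (1) and seek a layer with the following properties.

**No bad SOSPs.** For every target, every SOSP should be nearly optimal.

**Coercive loss.** The loss should tend to infinity with $|h|$. Otherwise, bad minima could merely have been moved to infinity.

**Convergent training.** The loss should be real-analytic with a bounded Hessian, so that gradient descent converges.

**Fixed nonlinearity.** The nonlinearity should not depend on the data or be learned.

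### 3.3 Harmonic softmax

Let $\mathcal G_n$ be the set of convex $C^2$ functions $G:\mathbb R^n\to\mathbb R$ with $|\nabla G|\le1$, $\|\nabla^2G\|\le1$ and a $1$-Lipschitz Hessian. Our main theorem compresses all of these objectives by a single map.

**Theorem 4.** *Let $d\ge3$, $1\le n\le D-1$, $B\ge1$ and $0<\varepsilon\le1$. There are real-analytic maps $\Phi:\mathbb R^d\to\mathbb R^n$ and $R:\mathbb R^d\to(0,\infty)$ with the following property. For every $G\in\mathcal G_n$, the function*
$$F_G=G\circ\Phi+R$$
*is coercive, its Hessian is bounded uniformly in $G$, and every SOSP $h$ of $F_G$ satisfies*
$$F_G(h)\le\min_{|z|\le B}G(z)+\varepsilon .$$

The proof is in Appendix A. Its starting point is that the harmonic polynomials of degree at most two without constant term form a space of dimension exactly $D-1$. No nonzero member of this space has an SOSP. On a ball, which we call a room, let $\Phi$ be a constant plus a small multiple of a basis of this space. Every residual $\nabla G$ that is not small then produces a slope or a negative curvature.

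A room covers only a small part of $\mathbb R^n$, so we use a lattice of rooms joined by corridors. Most of the proof ensures that the walls, the corridors and the surrounding space create no traps, for all residuals at once.

**Definition 1.** With $\Phi$ and $R$ from Theorem 4, *harmonic softmax* is the layer
$$q(h)=e^{-R(h)}f_s\bigl(W\Phi(h)+b\bigr),$$
where $b\in\mathbb R^M$ and the rows $w_i$ of $W\in\mathbb R^{M\times n}$ have norm at most $1/2$.

The bound on the rows only fixes a scale, since $B$ is arbitrary.

**Theorem 5.** *Let $d\ge3$.*

1. *For every $W$ and $b$ as in Definition 1 and every target $p$, each SOSP $h$ of the harmonic softmax loss satisfies*
$$\mathrm{KL}(p\|q(h))\le\min_{|z|\le B}\mathrm{KL}\bigl(p\|f_s(Wz+b)\bigr)+\varepsilon .$$
2. *There is a step size such that, for every $W$, $b$ and $p$, gradient descent on $h$ converges to an SOSP from Lebesgue-almost every initial point.*
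3. *Over all output layers of width $d$, with a spare output allowed,*
$$\log\frac M{D+1}\le\inf_qE_2(q)\le\log\Bigl\lceil\frac MD\Bigr\rceil .$$
*Moreover, $\inf_qE_2(q)=0$ if and only if $M\le d(d+3)/2$.*

*Proof.* Let $G(z)=-\sum_ip_i\log[f_s(Wz+b)]_i$, so that $L_p=F_G$. The gradient of $G$ is a difference of two averages of the $w_i$. Its second and third derivatives are the second and third central moments of the $w_i$ under the softmax distribution. Hence $G\in\mathcal G_n$, and Theorem 4 gives part 1.

For part 2, take a step size below the reciprocal of the Hessian bound. The loss decreases along the iterates, so they are bounded by coercivity. For a real-analytic function, bounded gradient descent iterates with such a step converge to a stationary point [1]. The initial points from which they converge to a strict saddle form a null set [8].

For part 3, split the tokens into $J=\min(M,D)$ nonempty classes of size at most $\lceil M/D\rceil$. Put $n=J-1$ and $b=0$. Let $w_i=e_c/2$ for tokens in class $c<J$, and $w_i=0$ in the last class. Fix a small $\eta>0$.

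Given $p$, the wide softmax can give class $c$ the mass $(1-\eta)p(c)+\eta/J$, spread uniformly within the class. The required input is bounded in terms of $M$ and $\eta$, and we take $B$ above this bound. Each token receives at least $(1-\eta)p_i/\lceil M/D\rceil$. Part 1 now gives
$$E_2(q)\le\log\lceil M/D\rceil-\log(1-\eta)+\varepsilon .$$
Let $\eta$ and $\varepsilon$ tend to zero. The lower bounds are those of Theorem 2. ∎

The layer in part 3 has no trainable parameters.

## 4 Evaluation

### 4.1 Widths for standard vocabularies

We report no experiments. Table 1 evaluates the theorems for the vocabularies of [6].

**Table 1.** Least width at which all targets can be fitted to arbitrary accuracy.

| Vocabulary | $M$ | Softmax | All SOSPs good, spare output allowed |
|---|---|---|---|
| Penn Treebank | 10,000 | 9,999 | 140 |
| WikiText-2 | 33,278 | 33,277 | 257 |

At the width $d=400$ used in [6], softmax and sigsoftmax have worst-case errors above $3.2$ and $4.4$ nats on these vocabularies. Harmonic softmax of that width has arbitrarily small error for up to $80{,}600$ tokens.

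### 4.2 Number of stationary points

Our construction has exponentially many rooms. The next theorem shows that a large gain requires a complicated landscape. Call a layer *regular* if the Jacobian of $\log q$ has rank $d$ everywhere.

**Theorem 6.** *Let $q$ be a regular layer with $d<M$. Suppose that $L_p$ has at most $K$ stationary points for almost every target $p$. Suppose also that every strictly positive target has a stationary point with error at most $E$. Then, for an absolute constant $C$,*
$$E\ge\log\frac M{d\log M+\log K}-C .$$

The proof is in Appendix B. For $d=O(\sqrt M)$ and bounded $E$, it gives $K\ge e^{\Omega(M)}$.

## 5 Conclusion

We measured the softmax bottleneck at the points where training can stop. At first order, every smooth layer obeys the same lower bound as softmax. At second order, with one spare output and $d\ge3$, a layer of width $d$ can serve exactly $d(d+3)/2$ tokens.

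The positive result uses free hidden vectors and unlimited precision, and it gives no bound on training time. We have not determined whether the spare output can be removed at the same width.

# Appendix

## A Proof of Theorem 4

We first construct the maps on a compact manifold $N$ of rooms and corridors, and then extend them to $\mathbb R^d$. The constants of A.1 are fixed first. We then choose a small door size $t$, a small scale $\delta$ and a large weight $\Lambda$, in this order.

### A.1 Radial profiles

Put $\lambda=\varepsilon/(4B^2)$. Choose $0<\gamma\le1/2$ with $8\gamma^2/\lambda\le\varepsilon/8$, and let
$$\mathcal R=\{r\in\mathbb R^n:\gamma\le|r|\le2\}.$$

Linear forms and traceless quadratic forms on $\mathbb R^d$ span a space of dimension $D-1$. Let $A:\mathbb R^d\to\mathbb R^n$ have linearly independent components in this space. Write $A=A_1+A_2$ for its linear and quadratic parts.

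For $r\ne0$, either $\langle r,A\rangle$ has a nonzero traceless Hessian, which has a negative eigenvalue, or it is a nonzero linear form. By compactness, there is $c\in(0,1]$ such that for all $|x|\le1$ and $r\in\mathcal R$,
$$|\nabla\langle r,A\rangle(x)|>c\quad\text{or}\quad\lambda_{\min}\bigl(\nabla^2\langle r,A\rangle\bigr)<-c. \tag{2}$$

Use polar coordinates $x=\rho\theta$, with $\theta\in S^{d-1}$. Set
$$s=c/32,\qquad C_0=1+4\max_\theta|A_2(\theta)|,\qquad\tau=s/C_0 .$$
Choose a smooth $\alpha$ with $\alpha(\rho)=\rho^2$ for $\rho\le1-\tau$, with $0\le\alpha''\le2$, and with $\alpha''=0$ for $\rho\ge1$. Define
$$Z(\rho,\theta)=\rho A_1(\theta)+\alpha(\rho)A_2(\theta).$$
Then $Z=A(\rho\theta)$ for $\rho\le1-\tau$. For $\rho\ge1$, we have $Z=Z(1,\theta)+(\rho-1)a(\theta)$, where $a=\partial_\rho Z(1,\cdot)$.

Let $C_1=1+\max|Z(1,\cdot)|+\max|a|$. Choose $T\ge6$ and $B'>0$ with
$$\frac{C_1}{T-1}\le\frac s4,\qquad\frac{3C_1}{\lambda B'}\le\frac s4. \tag{3}$$
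For $1\le\rho\le2T-1$,
$$Z(\rho,\theta)+Z(2T-\rho,\theta)=m(\theta):=2Z(1,\theta)+2(T-1)a(\theta). \tag{4}$$

Finally, choose a smooth $\phi\ge0$ on $[0,2T]$, symmetric about $T$, such that:

- $\phi=0$ on $[0,1/4]$;
- $0\le\phi'\le4s$ and $\phi''\le32s$ on $[0,1]$;
- $\phi''=-C_0$ on $[1-\tau,1]$;
- $\phi''<0$ on $[1,2T-1]$, and $\phi'(3)=s$.

To obtain it, let $\phi'$ rise from $0$ to $4s$ on $[1/4,1/2]$. Then let it decrease through the values $3s,2s,s,0$ at $\rho=1-\tau,1,3,T$, linearly on $[1-\tau,1]$ and near $T$.

The Hessian of $\phi(|x|)$ has eigenvalues $\phi''$ and $\phi'/\rho$. Hence, on the unit ball,
$$|\nabla\phi(|x|)|\le c,\qquad\nabla^2\phi(|x|)\preceq cI. \tag{5}$$

### A.2 Walls

For small $t>0$, let $\{\theta_j\}$ be a maximal $t$-separated subset of $S^{d-1}$ in Euclidean distance. These points will be the centers of the doors. Define
$$w(\theta)=-\sqrt t\sum_j\exp\Bigl(-\frac{\kappa|\theta-\theta_j|^2}{2t^2}\Bigr).$$

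**Lemma 1.** *Let $\kappa$ be a sufficiently large constant depending on $d$. As $t\to0$, the following limits hold uniformly.*

1. *$w\to0$.*
2. *The spherical Laplacian $\Delta w$ tends to $-\infty$ where $|\theta-\theta_j|\ge t/4$ for all $j$.*
3. *Where $t/4\le|\theta-\theta_j|\le t/3$, the derivative of $w$ in the unit direction away from $\theta_j$ tends to $+\infty$.*

*Proof.* Take $\kappa\ge32d$ and write $\nu_j=|\theta-\theta_j|/t$. By separation, at most $(2\nu+1)^d$ of the $\nu_j$ are at most $\nu$. Thus $\sum_j(1+\nu_j)e^{-\nu_j^2/4}\le C_d$, which proves part 1.

Put $x_j=\langle\theta,\theta_j\rangle=1-t^2\nu_j^2/2$. The Laplacian of the $j$-th exponential is
$$\frac\kappa{t^2}\Bigl[\frac{\kappa(1-x_j^2)}{t^2}-(d-1)x_j\Bigr]e^{-\kappa\nu_j^2/2}.$$
The bracket is positive if $x_j<0$. If $x_j\ge0$ and $\nu_j\ge1/4$, it is at least $\kappa/32-(d-1)\ge1$. By maximality, some $\nu_j$ is at most $1$. Therefore $\Delta w\le-\kappa e^{-\kappa/2}t^{-3/2}$ on the set in part 2.

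The gradient of the $j$-th exponential points towards $\theta_j$ and has norm $\kappa t^{-2}(1-x_j^2)^{1/2}e^{-\kappa\nu_j^2/2}$. For $1/4\le\nu_j\le1/3$, this is at least $\kappa e^{-\kappa/18}/(8t)$. Every other index $i$ has $\nu_i\ge2/3$, so $\kappa\nu_i^2/2\ge\kappa/9+\nu_i^2/4$. Also $(1-x_i^2)^{1/2}\le t\nu_i$. The derivative in part 3 is therefore at least
$$\kappa t^{-1/2}\bigl(\tfrac18e^{-\kappa/18}-C_de^{-\kappa/9}\bigr),$$
and the last factor is positive for large $\kappa$. ∎

Fix smooth functions $\beta,\iota:[0,2T]\to[0,1]$, independent of $t$. The function $\beta$ is symmetric about $T$, equals $0$ on $[0,1]$, and equals $1$ on $[2,2T-2]$. The function $\iota$ equals $0$ on $[0,T-1]$ and $1$ on $[T+1,2T]$. Put
$$U(\rho,\theta)=1+\phi(\rho)+\beta(\rho)w(\theta).$$
This function is positive for small $t$ and is invariant under $\rho\mapsto2T-\rho$.

### A.3 Rooms and corridors

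For each $v\in t\mathbb Z^n$ with $|v|\le B'/\delta$, take two copies of the ball $\{\rho\le3\}$. Call them the rooms $(v,+)$ and $(v,-)$. On the room $(v,\pm)$, define
$$\Psi=v\pm Z(\rho,\theta).$$
The $j$-th *door* of a room is the cap $\{\rho=3,\ |\theta-\theta_j|\le0.3t\}$.

Let $m_j\in t\mathbb Z^n$ be a lattice point nearest to $m(\theta_j)$. Then $|m_j-m(\theta)|=O(t)$ for $|\theta-\theta_j|\le t/3$. Whenever both $(v,+)$ and $(v+m_j,-)$ exist, join their $j$-th doors by the *corridor*
$$\{3\le\rho\le2T-3,\ |\theta-\theta_j|\le0.3t\}.$$
Here $(\rho,\theta)$ continues the polar coordinates of the first room, and $(2T-\rho,\theta)$ continues those of the second. On the corridor, define
$$\Psi=v+Z(\rho,\theta)+\iota(\rho)\bigl(m_j-m(\theta)\bigr).$$
For $\rho\ge T+1$, this equals $v+m_j-Z(2T-\rho,\theta)$ by (4). Hence $\Psi$ and $U$ are smooth across both ends. A door without a corridor is *closed*.

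At each end of each corridor, round the corner by adding a rotationally symmetric fillet inside $\{3\le\rho<4,\ |\theta-\theta_j|<t/3\}$, in the coordinates of the adjacent room. Give it a monotone profile, so that the direction away from $\theta_j$ is outward or tangent along the boundary. The formulas for $\Psi$ and $U$ extend to the fillets. The result is a compact smooth $d$-manifold $N$ with boundary.

A *trap* of a function $f$ on $N$ is either

- an interior SOSP of $f$, or
- an SOSP of $f|_{\partial N}$ at which the outward derivative of $f$ is at most $0$.

At a boundary trap, the derivative of $f$ is at most $0$ in every outward or tangent direction.

**Lemma 2.** *For sufficiently small $t$, independent of $\delta$, and every $r\in\mathcal R$, the function $f_r=\langle r,\Psi\rangle+U$ has no trap outside the closed doors. Each point is excluded by a strict inequality on the first or second derivatives of $f_r$. The margin is uniform in the point, in $r$ and in $\delta$.*

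*Proof.* There are four cases.

(a) *Cores of rooms, $\rho\le1-\tau$.* Here $f_r$ equals $\pm\langle r,A(x)\rangle+\phi(|x|)$ up to a constant. By (2) and (5), its gradient is nonzero or its Hessian has a negative eigenvalue.

(b) *Other interior points, and sides of corridors with $4\le\rho\le2T-4$.* For $1-\tau\le\rho\le1$,
$$\partial_\rho^2f_r=\pm\alpha''\langle r,A_2\rangle-C_0\le-1 .$$
For $1\le\rho\le2T-1$,
$$\partial_\rho^2f_r=\phi''+\beta''w+\iota''\langle r,m_j-m(\theta)\rangle ,$$
where the last term occurs only in corridors. The first term is bounded above by a negative constant, and the others tend to $0$ with $t$. This excludes interior traps. It also excludes traps on the sides of corridors, since these contain the lines in the $\rho$ direction.

(c) *Boundary points with $3\le\rho\le4$ and $|\theta-\theta_j|\le t/3$ at a door with a corridor.* Such points have $|\theta-\theta_j|\ge0.3t$ and $\beta=1$. The derivatives of $\langle r,Z\rangle$ are bounded independently of $t$. By Lemma 1(3), the derivative of $f_r$ away from $\theta_j$ is positive. This direction is outward or tangent.

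(d) *Remaining boundary points outside the closed doors.* Near such a point, $\partial N$ is the sphere $\rho=3$, and $|\theta-\theta_j|\ge t/4$ for all $j$. By Lemma 1(2), $f_r|_{\partial N}$ has a negative Laplacian.

The derivatives above do not depend on $v$ or $\delta$. Once $t$ is fixed, compactness gives a uniform margin. ∎

Fix such a $t$, small enough that also $|m_j-m(\theta)|\le1$ on the $j$-th door for every $j$.

### A.4 Convex objectives

Let $k(z)=(1+\lambda^2|z|^2)^{1/2}$. On $N$, define
$$\Phi_0=\delta\Psi,\qquad R_0=\frac\lambda2|\Phi_0|^2+\delta\,k(\Phi_0)\,U,\qquad F_G^0=G\circ\Phi_0+R_0 .$$
Write $G^*=\min_{|z|\le B}G(z)$.

**Lemma 3.** *For sufficiently small $\delta$ and every $G\in\mathcal G_n$, every trap $x$ of $F_G^0$ satisfies $F_G^0(x)\le G^*+\varepsilon/2$.*

*Proof.* Put $\tilde G=G+\frac\lambda2|\cdot|^2$, $z=\Phi_0(x)$ and $r=\nabla\tilde G(z)/k(z)$. Then $|r|\le(1+\lambda|z|)/k(z)\le2$, and
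$$F_G^0=\tilde G(\delta\Psi)+\delta\,k(\delta\Psi)\,U .$$
The quantities $\nabla^2\tilde G$, $\nabla k$ and $\nabla^2k$ are uniformly bounded. So are $U$ and the first two derivatives of $U$ and $\Psi$ in the room and corridor coordinates. Since $k\ge1$, the chain rule shows that the first two derivatives at $x$ of $F_G^0/(\delta k(z))$ and of $f_r$ differ by $O(\delta)$, uniformly in $x$ and $G$.

We first show that $x$ is not in a closed door. Suppose that it is in the closed $j$-th door of $(v,\pm)$. The partner room is missing, so
$$|v|\le B'/\delta<|v\pm m_j| .$$
Put $e=v/|v|$. Squaring gives $\pm\langle e,m_j\rangle\ge-|m_j|^2/(2|v|)\ge-1$ for small $\delta$. Thus $\pm\langle e,m(\theta)\rangle\ge-2$. By (4) and (3),
$$\pm\langle e,a(\theta)\rangle\ge-\frac{C_1}{T-1}\ge-\frac s4 .$$
Also $z=B'e+O(\delta)$, which gives $|r-e|\le2/(\lambda|z|)+O(\delta)\le3/(\lambda B')$. Using (3) again,
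$$\partial_\rho f_r=\pm\langle r,a(\theta)\rangle+\phi'(3)\ge\frac s2 .$$
For small $\delta$, the outward derivative of $F_G^0$ is therefore positive, a contradiction.

The uniform margin in Lemma 2 now forces $|r|<\gamma$ for small $\delta$. Hence $\lambda|z|-1\le\gamma(1+\lambda|z|)$. It follows that $\lambda|z|\le3$, $k(z)\le4$ and $|\nabla\tilde G(z)|\le4\gamma$. Since $\tilde G$ is $\lambda$-strongly convex,
$$\tilde G(z)\le\min\tilde G+\frac{8\gamma^2}\lambda\le G^*+\frac{\lambda B^2}2+\frac\varepsilon8=G^*+\frac\varepsilon4 .$$
Finally, take $\delta$ so small that $4\delta\max U\le\varepsilon/4$. ∎

### A.5 Extension to $\mathbb R^d$

Fix $\delta$. The manifold $N$ consists of finitely many balls joined by $1$-handles. It is orientable: give the $+$ rooms the standard orientation and the $-$ rooms the opposite one. Since $d\ge3$, the graph of rooms and corridors embeds in $\mathbb R^d$, and $N$ is diffeomorphic to a smooth thickening of this graph. We identify $N$ with the thickening. Traps are invariant under diffeomorphisms, so Lemma 3 remains valid. Extend $\Phi_0$ and $R_0$ to smooth, compactly supported functions on $\mathbb R^d$, with $R_0\ge0$.

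We use the following fact [11, Theorems 2.5 and 8.1]. Let $X$ be a compact manifold whose boundary is the disjoint union of closed manifolds $V_0$ and $V_1$, and suppose that every component of $X$ meets $V_0$. Then there is a Morse function $X\to[0,1]$ that equals $0$ exactly on $V_0$ and $1$ exactly on $V_1$, with no critical point on the boundary and none of index $0$.

Apply this to a large closed ball with the interior of $N$ removed, taking $V_0=\partial N$. Extend the function negatively into $N$, and extend it outside the ball with positive radial derivative. We obtain a smooth $\psi:\mathbb R^d\to\mathbb R$ such that:

- $N=\{\psi\le0\}$, and $\nabla\psi\ne0$ on $\partial N$;
- $\psi$ has no SOSP outside $N$;
- $\psi(h)=|h|^2$ for large $|h|$.

Let $\chi$ be smooth and convex, zero on $(-\infty,0]$ and affine on $[1,\infty)$, with $\chi'>0$ on $(0,\infty)$.

**Lemma 4.** *For sufficiently large $\Lambda$ and every $G\in\mathcal G_n$, the function $F_G^0+\Lambda\chi(\psi)$ is at most $G^*+3\varepsilon/4$ at each of its SOSPs.*

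*Proof.* Otherwise there are $\Lambda_i\to\infty$, $G_i\in\mathcal G_n$ and SOSPs $h_i$ that violate the bound. There are no stationary points outside a fixed ball, so we may assume $h_i\to h$. Normalize $G_i(0)=0$. By the Arzelà–Ascoli theorem, we may also assume $G_i\to G\in\mathcal G_n$ locally in $C^2$. Then $G_i^*\to G^*$.

Suppose $h\notin N$. Dividing by $\Lambda_i$ and passing to the limit shows that $h$ is an SOSP of $\chi(\psi)$. Since $\chi'(\psi(h))>0$, it is an SOSP of $\psi$, which is impossible.

If $h$ is interior to $N$, the added term vanishes near $h$, and $h$ is a trap of $F_G^0$.

Suppose $h\in\partial N$, and put $\mu_i=\Lambda_i\chi'(\psi(h_i))\ge0$. Stationarity reads
$$\nabla F_{G_i}^0(h_i)+\mu_i\nabla\psi(h_i)=0 .$$
Since $\nabla\psi(h)\ne0$, the $\mu_i$ converge to some $\mu\ge0$. The Hessian term containing $\chi''$ vanishes on $\nabla\psi(h_i)^\perp$. In the limit,
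$$\nabla F_G^0(h)+\mu\nabla\psi(h)=0,\qquad\nabla^2F_G^0(h)+\mu\nabla^2\psi(h)\succeq0\ \text{ on }\nabla\psi(h)^\perp .$$
The last form is the Hessian of $F_G^0|_{\partial N}$ at $h$, so $h$ is again a trap. By convexity, $0\le\Lambda_i\chi(\psi(h_i))\le\mu_i|\psi(h_i)|\to0$.

In both remaining cases, the values at $h_i$ converge to $F_G^0(h)$. This is at most $G^*+\varepsilon/2$ by Lemma 3, a contradiction. ∎

### A.6 Analyticity

Fix $\Lambda$ and put $R_1=R_0+\Lambda\chi(\psi)\ge0$. This function is the sum of a positive multiple of $|h|^2$, a constant, and a smooth compactly supported function.

Let $\Phi$ and $R$ be the convolutions of $\Phi_0$ and $R_1$ with a Gaussian of variance $\eta$. They are real-analytic, and $R>0$. As $\eta\to0$, they converge to $\Phi_0$ and $R_1$ uniformly on $\mathbb R^d$, together with their first two derivatives. The functions $F_G=G\circ\Phi+R$ are coercive and have uniformly bounded Hessians. Their stationary points lie in a ball independent of $G$ and of $\eta\le1$.

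Suppose that the bound in Theorem 4 failed along a sequence $\eta\to0$. By compactness as in Lemma 4, the offending points would accumulate at an SOSP of some $F_G^0+\Lambda\chi(\psi)$ with value at least $G^*+\varepsilon$. This contradicts Lemma 4. Thus every sufficiently small $\eta$ gives the required maps. ∎

## B Proof of Theorem 6

We compare the stationary points of sparse targets with those of one fixed random target.

Extend $L_\omega$ linearly to $\omega\in\mathbb R^M$. Let $V(h)$ be the $d\times M$ matrix with $\nabla L_\omega(h)=V(h)\omega$. It has rank $d$ by regularity. For a probability density $\pi$ on the positive orthant, put
$$I_\pi(h)=\det\bigl(V(h)V(h)^\top\bigr)^{-1/2}\int_{\ker V(h)}\pi(\omega)\,|\det\nabla^2L_\omega(h)|\,d\omega .$$
Apply the area formula to the projection $(h,\omega)\mapsto\omega$ of the manifold $\{V(h)\omega=0\}$. This gives the Kac–Rice identity
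$$\mathbb E_{\omega\sim\pi}\sum_{h:\nabla L_\omega(h)=0}\varphi(h)=\int\varphi(h)I_\pi(h)\,dh \tag{6}$$
for measurable $\varphi\ge0$. Rescaling $\omega$ does not change its stationary points, so $\int I_\pi\le K$.

Let $m=\lceil d\log M+\log K\rceil$. We may assume $m\le M$ and $E\le\log M$, since otherwise the claim is immediate. Put $\tau=M^{-2}$. For $y\in\{1,\dots,M\}^m$, let $p^y$ be its empirical distribution. We use two kinds of densities.

- The density $\pi_y$ is that of $p^y+\tau\xi$, where the $\xi_i$ are independent standard exponential variables.
- For the density $\bar\pi$, choose a uniformly random set of $d+1$ coordinates. Then draw independent exponential coordinates, with mean $1$ on this set and mean $\tau$ elsewhere.

**Comparison.** We claim that $I_{\pi_y}\le M^{C'd}I_{\bar\pi}$ for an absolute constant $C'$. Fix $h$. By Carathéodory's theorem, some target $p'$ supported in a set $S$ of size $d+1$ has $V(h)p'=V(h)p^y$. For $\omega=p^y+\tau\xi\in\ker V(h)$ with $\xi>0$, put
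$$\omega_t=tp^y+(1-t)p'+\tau\xi .$$
The map $\omega\mapsto\omega_t$ is a translation within $\ker V(h)$. For $0\le t\le\tau$, keeping only the term for $S$ in $\bar\pi$ gives
$$\bar\pi(\omega_t)\ge M^{-(d+1)}\tau^{-(M-d-1)}e^{-2-\sum_i\xi_i}=e^{-2}(\tau/M)^{d+1}\pi_y(\omega).$$
Moreover, $\det\nabla^2L_{\omega_t}(h)$ is a polynomial of degree at most $d$ in $t$. Lagrange interpolation at $t_k=k\tau/d$, evaluated at $t=1$, gives
$$|\det\nabla^2L_\omega(h)|\le(d/\tau)^d\sum_{k=0}^d|\det\nabla^2L_{\omega_{t_k}}(h)| .$$
Combining these two bounds and integrating over $\ker V(h)$ proves the claim.

**Counting.** By Markov's inequality, $\tau\sum_i\xi_i\le2/M$ with probability at least $1/2$. On this event, the normalization of $p^y+\tau\xi$ has entropy at most
$$\log m+\log2+\frac2M\log M\le\log m+2 .$$
Since every $-\log q_i$ is nonnegative, the assumed stationary point $h$ for this target satisfies
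$$L_{p^y}(h)\le(1+2/M)(\log m+2+E)\le\log m+E+6 .$$
Apply (6) with $\varphi_y(h)=\prod_{j=1}^mq_{y_j}(h)=e^{-mL_{p^y}(h)}$. This yields
$$\tfrac12\bigl(me^{E+6}\bigr)^{-m}\le\int\varphi_yI_{\pi_y}\le M^{C'd}\int\varphi_yI_{\bar\pi}.$$
Now sum over the $M^m$ choices of $y$ and use $\sum_y\varphi_y\le1$:
$$\tfrac12\Bigl(\frac M{me^{E+6}}\Bigr)^m\le M^{C'd}K .$$
Taking logarithms and dividing by $m$ gives $E\ge\log(M/m)-O(1)$. Since $m\le3(d\log M+\log K)$, the theorem follows. ∎
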